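\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\glo}{\mathrm{glo}}

\title{Between Two Winner's Curses: The Cost of Reducing Total Bias to Regret in Gaussian Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimate of an experiment's winner has a selective bias, relative to the deployed treatment, and a global bias, relative to the best treatment. Berman, Zhang and Zhao observe that the two differ by regret, so their absolute values sum to at least the regret. We determine the cost of attaining this bound at every mean vector. Consider a fixed number of Gaussian arms with known common variance $\sigma^2$ and a large number $n$ of observations each. If effect sizes have a known bound, equality is attainable, and the least worst-case mean squared error has order exactly $\sigma^2\sqrt{\log n}/n$. Without such a bound, it is infinite. Under bounded effects, the same $\sqrt{\log n}$ factor is needed just to halve the plug-in estimator's selective bias at a two-way tie without increasing it elsewhere. Doing the same for the global bias costs at least a power of $n$. Doing it for the selective bias with a method that only revises the winner downward, such as cross-fitting or shrinkage, costs at least order $\sqrt n$. The lower bounds follow from a finite-range version of Hardy's uncertainty principle.
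\end{abstract}
\textbf{Keywords}: A/B Testing, Winner's Curse, Regret, Bias Correction, Minimax Lower Bounds

\section{Introduction}

After an A/B test, a firm typically deploys the arm with the highest sample mean and reports one number for it. Some readers treat that number as a forecast for the deployed arm. Others treat it as a measure of the best available option. \citet{BZZ} call the resulting errors the \emph{selective} and \emph{global} winner's curse, and show that their difference is the regret of the selection. In their simulations, cross-fitting has the least bias at ties, the uncorrected plug-in estimator has the least bias at large gaps, and no method wins throughout.

Their identity limits what any further method could achieve. The two absolute biases sum to at least the regret, with equality exactly when the expected report lies between the expected value of the deployed arm and the value of the best arm. We call this range the \emph{bias frontier}. Staying on it requires zero bias when all arms tie, as with cross-fitting. It also requires a bias that vanishes at large gaps as quickly as the plug-in rule's regret. We ask whether one estimator can do both.

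We make three contributions. All concern a fixed number of Gaussian arms with known common variance and a large number $n$ of observations per arm. Unless we say otherwise, Cohen's $d$ has a known bound. Costs are worst-case mean squared errors (MSE), in multiples of $\sigma^2/n$.

First, we construct an estimator that lies exactly on the frontier at every admissible mean vector. Its cost is of order $\sqrt{\log n}$, and no frontier estimator has a smaller order (Theorem~\ref{thm:frontier}). If effect sizes are unrestricted, the cost is infinite (Corollary~\ref{cor:unbounded}).

Second, we find the cost of shrinking the plug-in estimator's selective bias by a factor $\lambda$ at every admissible mean vector. For $\lambda$ between order $n^{-1/2}$ and $1/2$, it has order $\sqrt{\log(1/\lambda)\log n}$, and a frontier estimator attains it (Theorem~\ref{thm:lambda}).

Third, we show that the target and the direction of the correction both matter (Theorem~\ref{thm:expensive}). Halving the selective bias at a two-way tie, without increasing it anywhere, costs order $\sqrt{\log n}$. The same requirement costs at least a power of $n$ for the global bias. For the selective bias, it costs at least order $\sqrt n$ if the winner may only be revised downward.

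\section{Related literature}

Neither target has an unbiased estimator with two normal arms \citep{BC,PR}. \citet{HP} extend the obstruction for the maximum to other nondifferentiable functionals, and \citet{DS} give conditions under which driving bias to zero forces variance to diverge. These results concern a specified target. A frontier estimator may have any expectation between two targets, so they do not decide whether one exists.

The closest quantitative work is \citet{SL}. They show that unbiased evaluation of a rule that selects on $n-1$ of the $n$ observations costs order $\sqrt n$ in our units, and that leave-one-out cross-fitting attains this. Their target is the value of a slightly worse rule than the one that uses all the data. We keep the full-sample rule and reach its frontier at cost $\sqrt{\log n}$. Like them, we obtain many-arm lower bounds by placing all but two arms far behind.

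A $\sqrt{\log n}$ factor also appears in \citet{CLSSX}, who estimate the welfare of threshold rules nearly without bias. There $n$ counts decision units, and an error polynomially small in $n$ is acceptable. Our tolerance depends on the parameter: it is zero when all arms tie and exponentially small in $n$ at fixed gaps. \citet{LA} calculate how one correction removes part of the bias at a tie and overcorrects at larger gaps. Our lower bounds apply to all estimators. A separate literature constructs confidence intervals for winners \citep{AKM,ZF,SB}, which we do not study.

Our method comes from the uncertainty principle of \citet{Hardy}. Its heat-equation form says that a nonzero square-integrable function, once smoothed by a Gaussian, cannot decay as fast as that Gaussian in the $L^2$ sense \citep{EKPV}. The two-arm case of Corollary~\ref{cor:unbounded} is a statement of this type. Our analytic contribution is the sharp logarithmic cost when the decay is required only on a bounded interval. Phragm\'en--Lindel\"of arguments and complex Gaussians are established tools for such problems \citep[see, e.g.,][]{Vemuri}.

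\section{Reporting one number for two targets}

There are $K\ge2$ independent Gaussian arms, each with $n$ observations and known variance $\sigma^2$. We measure outcomes in units of $\sigma/\sqrt n$, so that the sample means are $X_k\sim N(\mu_k,1)$. The deployed arm is always $\hat k=\arg\max_kX_k$. Put
\[
\delta_{jk}=\frac{\mu_j-\mu_k}{\sqrt2},\qquad
\Theta_R=\{\mu\in\mathbb R^K:|\delta_{jk}|\le R\text{ for all }j,k\}.
\]
A bound $\bar d$ on every pairwise Cohen's $d$ corresponds to $R=\bar d\sqrt{n/2}$. For fixed $\bar d$, therefore, $\log R$ has the order of $\log n$.

We write $Z$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The letters $c,C$ denote positive absolute constants that may change between appearances.

\subsection{Defining the frontier}

An estimator $T$ is any function of the individual observations and of external randomness that is integrable on $\Theta_R$. It may depend on $K$ and $R$. Its two biases and the mean regret are
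\[
b_\sel=E_\mu[T-\mu_{\hat k}],\qquad
b_\glo=E_\mu T-\max_k\mu_k,\qquad
\Reg=\max_k\mu_k-E_\mu\mu_{\hat k}.
\]
The identity of \citet{BZZ} gives $b_\sel-b_\glo=\Reg$, and hence
\begin{equation}\label{eq:triangle}
|b_\sel|+|b_\glo|\ge\Reg.
\end{equation}
Let $b^0_\sel$ and $b^0_\glo$ be the biases of the plug-in estimator $X_{\hat k}$. Jensen's inequality gives $b^0_\glo\ge0$, so $\Reg\le b^0_\sel$. We consider two requirements.

\paragraph{Requirement 1: Least total bias.}
We call $T$ a \emph{frontier estimator} if equality holds in \eqref{eq:triangle} throughout $\Theta_R$. Equivalently,
\begin{equation}\label{eq:frontier}
E_\mu\mu_{\hat k}\le E_\mu T\le\max_k\mu_k
\end{equation}
for every $\mu\in\Theta_R$.

\paragraph{Requirement 2: Improvement without harm.}
Let $\mu^\circ=(0,0,-R,\dots,-R)$, which is $(0,0)$ when $K=2$. We call $T$ a \emph{safe correction} for the target $\diamond\in\{\sel,\glo\}$ if
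\[
|b_\diamond|\le b^0_\diamond\ \text{ on }\Theta_R,
\qquad
|b_\diamond|\le\tfrac12b^0_\diamond\ \text{ at }\mu^\circ.
\]

\medskip
Throughout, $\MSE(T,\mu)$ may be read as either $E_\mu(T-\mu_{\hat k})^2$ or $E_\mu(T-\max_k\mu_k)^2$. All our results hold for both. Each target is within $\max_k|X_k-\mu_k|$ of $X_{\hat k}$, so
\begin{equation}\label{eq:pluginmse}
\MSE(X_{\hat k},\mu)\le K.
\end{equation}

\section{A family of pairwise corrections}

We first split the plug-in estimator's bias into one term for each pair of arms. We then correct each term with a function of one variable. All proofs are in the Supplementary Materials.

\subsection{Plug-in estimator}

For $j<k$, define
\[
D_{jk}=\frac{X_j-X_k}{\sqrt2},\qquad
I_{jk}=\mathbf 1\Big\{\frac{X_j+X_k}{2}\ge X_l\text{ for all }l\ne j,k\Big\},\qquad
\pi_{jk}=E_\mu I_{jk}.
\]
The contrast $D_{jk}\sim N(\delta_{jk},1)$ is independent of $I_{jk}$.

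\begin{lemma}[Pairwise bias and regret]\label{lem:pairs}
For every $\mu$,
\[
b^0_\sel=\sqrt2\sum_{j<k}\pi_{jk}\varphi(\delta_{jk}).
\]
Let $q_{jk}=\sqrt2\,\pi_{jk}\varphi(\delta_{jk})\,\delta_{jk}^2/(1+\delta_{jk}^2)$. Then $q_{jk}\le\Reg$ for each pair, and $\sum_{j<k}q_{jk}\le(K-1)\Reg$.
\end{lemma}

For a real function $h$ with $Eh(Z)^2<\infty$, set
\[
T_h=X_{\hat k}-\sqrt2\sum_{j<k}h(D_{jk})I_{jk},\qquad
F_h(z)=\int h(x)e^{zx-x^2/2}\,dx.
\]
Since $Eh(\delta+Z)=\varphi(\delta)F_h(\delta)$, independence and Lemma~\ref{lem:pairs} give
\begin{equation}\label{eq:biasTh}
b_\sel(T_h)=\sqrt2\sum_{j<k}\pi_{jk}\varphi(\delta_{jk})\big(1-F_h(\delta_{jk})\big).
\end{equation}
Thus $F_h(\delta)$ is the fraction of a pair's bias that is removed at gap $\delta$. To reach the frontier, it suffices that this fraction equal one at zero and stay just below one up to $R$.

\subsection{Oscillating kernels}

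A point mass at zero would have $F_h\equiv1$. A nonnegative bump approximates this on $[-R,R]$ only if its width is $O(1/R)$, which makes its variance at least of order $R$. Kernels that change sign do much better.

\begin{lemma}[A low-variance kernel]\label{lem:kernel}
There is an absolute $R_0$ such that, for $R\ge R_0$ and $R^{-2}\le\lambda\le1/2$, an explicit bounded function $h$ satisfies
\begin{align*}
0\le1-F_h(\delta)&\le\lambda\min(\delta^2/2,1)&&\text{for }|\delta|\le R,\\
Eh(\delta+Z)^2&\le C\sqrt{\log(1/\lambda)\log R}&&\text{for all }\delta\in\mathbb R.
\end{align*}
\end{lemma}

The kernel, given in \eqref{eq:hgamma} and \eqref{eq:hfinal}, is a mixture of the oscillating functions $e^{-ivx^2/2}$. The transform of each component grows exponentially in $\delta^2$. We choose analytic weights for which a contour shift cancels this growth up to $|\delta|=R$. The weights contain a factor that moves from $e^{-cR^2}$ to nearly one over a range of $v$ of order $\log R$. This is the source of the logarithm.

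\section{Analysis of the cost of correction}

In this section $C_K$ and $R_K$ depend only on $K$, and $c>0$ is absolute.

\subsection{Results}

\begin{theorem}[Cost of the frontier]\label{thm:frontier}
Let $R\ge R_K$.
\begin{enumerate}
\item[(a)] There is a frontier estimator $T$ with $\sup_\mu\MSE(T,\mu)\le C_K\sqrt{\log R}$.
\item[(b)] Every frontier estimator is a safe selective correction. Every safe selective correction has $\MSE(T,\mu^\circ)\ge c\sqrt{\log R}$.
\end{enumerate}
\end{theorem}

For the selective target, the two requirements therefore have the same cost up to constants. The lower bound holds at the tie itself, although it is caused by constraints at distant gaps. Letting $R\to\infty$ gives the following consequence.

\begin{corollary}[Unrestricted effects]\label{cor:unbounded}
If \eqref{eq:frontier} holds for every $\mu\in\mathbb R^K$, then $\sup_\mu\MSE(T,\mu)=\infty$. When $K=2$, the MSE is infinite at $\mu=(0,0)$.
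\end{corollary}

A manager who mainly cares about the deployed arm may want only a small share of the total bias to be selective.

\begin{theorem}[Cost of a proportional reduction]\label{thm:lambda}
Let $R\ge R_K$ and $1/R\le\lambda\le1/2$.
\begin{enumerate}
\item[(a)] There is an estimator with $0\le b_\sel\le\lambda\Reg\le\lambda b^0_\sel$ on $\Theta_R$ and
\[
\sup_\mu\MSE(T,\mu)\le C_K\sqrt{\log(1/\lambda)\log R}.
\]
\item[(b)] Every estimator with $|b_\sel|\le\lambda b^0_\sel$ on $\Theta_R$ has
\[
\MSE(T,\mu^\circ)\ge c\sqrt{\log(1/\lambda)\log R}.
\]
\end{enumerate}
\end{theorem}

To prove the lower bounds, we average an arbitrary correction conditionally on $D_{12}$, which produces a kernel $h$. The bias constraints control the entire function $F_h$ on a real interval. The MSE controls its growth and its square integral along the imaginary axis. If the MSE is small, these bounds force $F_h$ to vary slowly on a disc of radius of order $\sqrt{\log(1/\lambda)\log R}$. Because $F_h(0)$ is bounded away from zero, the square integral must then be at least of that order.

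Call an estimator \emph{downward} if $E[T\mid X]\le X_{\hat k}$, where $X=(X_1,\dots,X_K)$. Shrinkage toward the grand mean is downward. So are sample splitting, cross-fitting with any number of folds, and any rule that uses $X$ to switch among these and the plug-in estimator (Appendix~\ref{app:plugin}).

\begin{theorem}[Two more expensive requirements]\label{thm:expensive}
Let $R\ge R_K$.
\begin{enumerate}
\item[(a)] Every safe global correction has $\MSE(T,\mu^\circ)\ge R^{c}$.
\item[(b)] Every downward safe selective correction has $\MSE(T,\mu^\circ)\ge cR$.
\end{enumerate}
\end{theorem}

The global target is harder because, with two arms, $b^0_\glo$ is at most $b^0_\sel/(1+\delta_{12}^2)$. A safe global correction must therefore make $F_h$ fall by a fixed amount within a few standard errors. Such rapid variation requires a polynomially large variance.

\subsection{Implications for choosing a method}

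Table~\ref{tab:costs} restates the results in terms of sample size. One natural use of the recommendations in \citet{BZZ} is to cross-fit when the observed gap is small and report the plug-in estimate otherwise. By Theorem~\ref{thm:expensive}(b), no choice of threshold makes this a safe selective correction at a cost below order $\sqrt n$. For large $n$, an estimator with the optimal order must sometimes report more than the winner's sample mean.

\begin{table}[ht]
\centering
\caption{Least Worst-Case MSE, in Multiples of $\sigma^2/n$}\label{tab:costs}
\begin{tabular}{ll}
\toprule
Requirement & Order of cost\\
\midrule
None & at most $1$\\
Frontier, or safe selective correction & exactly $\sqrt{\log n}$\\
Absolute selective bias at most $\lambda$ times the plug-in's & exactly $\sqrt{\log(1/\lambda)\log n}$\\
Safe global correction & at least $n^{c}$\\
Downward safe selective correction & at least $\sqrt n$\\
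Frontier, with no bound on Cohen's $d$ & infinite\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Note: Gaussian arms with known $\sigma$, fixed $K$ and $\bar d$, large $n$, and $1/R\le\lambda\le1/2$.}
\end{table}

\section{Conclusion}

Regret is a lower bound on the total bias of any reported value for the winner. With bounded effects and large samples, one estimator meets this bound at every mean vector, and its $\sqrt{\log n}$ inflation of MSE is unavoidable. Keeping the plug-in estimator's order of MSE while halving either bias at a two-way tie necessarily makes that bias larger somewhere else.

The exact inequalities rely on Gaussian outcomes with known variance. We have not optimized the constants or their dependence on $K$, and the thresholds $R_K$ are large, so we make no claim about small samples. Theorem~\ref{thm:expensive} gives lower bounds only. In particular, we have not determined the exact order for the global target.

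\newpage
\appendix
\numberwithin{equation}{section}
\part*{Supplementary Materials}

\section{Properties of the plug-in and split-sample estimators}\label{app:plugin}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
The bias formula is an instance of Gaussian integration by parts \citep{Stein}. Let $M_j=\max_{l\ne j}X_l$. Conditioning on $M_j$ and then inserting its density gives
\[
E\big[(X_j-\mu_j)\mathbf 1\{X_j>M_j\}\big]=E\varphi(M_j-\mu_j)
=\sum_{k\ne j}\int\varphi(y-\mu_j)\varphi(y-\mu_k)\prod_{l\ne j,k}\Phi(y-\mu_l)\,dy.
\]
The product $\varphi(y-\mu_j)\varphi(y-\mu_k)$ is $\varphi(\delta_{jk})/\sqrt2$ times the density of $(X_j+X_k)/2$ at $y$. Each integral therefore equals $\pi_{jk}\varphi(\delta_{jk})/\sqrt2$. Summing over $j$ counts each pair twice and proves the formula.

For regret, let $\mathcal E_{jk}$ be the event that $I_{jk}=1$ and the member of the pair with the lower true mean has the higher sample mean. If the true means are equal, designate either member. On $\mathcal E_{jk}$ that member is deployed, so realized regret is at least $\sqrt2|\delta_{jk}|$. By independence, $\Pr(\mathcal E_{jk})=\pi_{jk}\Phi(-|\delta_{jk}|)$.

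The Mills bound $\Phi(-t)\ge t\varphi(t)/(1+t^2)$ gives $\sqrt2|\delta_{jk}|\Pr(\mathcal E_{jk})\ge q_{jk}$, so $q_{jk}\le\Reg$. At most $K-1$ of these events occur together, because each pair involved must contain $\hat k$. This gives the bound on the sum.
\end{proof}

\paragraph{Splitting is downward.}
The vectors of selection-fold and evaluation-fold means can be written as $X+\xi$ and $X-t\xi$. Here $t>0$ depends on the split, and $\xi$ is centered Gaussian and independent of $X$. If $j$ maximizes $X_j+\xi_j$, then $\xi_j\ge\xi_{\hat k}$, because $X_j\le X_{\hat k}$. The estimate $X_j-t\xi_j$ is thus at most $X_{\hat k}-t\xi_{\hat k}$, whose conditional mean given $X$ is $X_{\hat k}$. Averaging over folds, or switching according to $X$, preserves the inequality.

\section{Construction of the kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Set
\[
L=\log(1/\lambda),\qquad N=2R^2,\qquad a=\frac1{100\sqrt L\log R},\qquad
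\gamma_*=\sqrt{2\log(2/\lambda)}\le2\sqrt L.
\]
Fix $\gamma\in\{0,\gamma_*\}$ and put $\Lambda=(1+\gamma)/a$. For large $R$ we have $a\le1$, $a\gamma\le1/4$ and $2\log N\le\Lambda\le CL\log R$. On the strip $0\le\re\tau\le1$, define
\[
p(\tau)=\exp\Big(\frac1{2a^2\tau^2}+\frac\gamma{a\tau}-\frac N{\cos\tau}\Big)\quad\text{if }|\im\tau|\ge2,
\]
and $p(\tau)=0$ otherwise. Using the principal square root, let
\begin{equation}\label{eq:hgamma}
g(v)=\frac{1-p(1+iv)}{\sqrt{1+iv}},\qquad
h_\gamma(x)=(2\pi)^{-3/2}\int_{\mathbb R}g(v)e^{-ivx^2/2}\,dv.
\end{equation}

\textbf{Step 1: Bounds on the weights.}
Let $\tau=\xi+iv$ with $0\le\xi\le1$ and $|v|\ge2$. Then $\re\tau^{-2}\le-\frac35|\tau|^{-2}$ and $\re\tau^{-1}\le|\tau|^{-2}$. As $a\gamma\le1/4$, the first two terms in the exponent of $p$ together have nonpositive real part. Also $\sinh|v|\le|\cos\tau|\le\cosh v$, so
\[
\re\frac1{\cos\tau}=\frac{\cos\xi\cosh v}{|\cos\tau|^2}\ge\frac1{2\cosh v}.
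\]
Since $\cosh2<4$, we obtain
\begin{equation}\label{eq:pbound}
|p|\le1\ \text{ on the strip},\qquad |p|\le e^{-N/8}\ \text{ where }|v|=2.
\end{equation}
For $|v|\ge\Lambda$, use $N\le e^{|v|/2}$ and the inequality $|1-e^z|\le|z|$, valid for $\re z\le0$. They give
\[
|1-p(1+iv)|\le\frac1{2a^2v^2}+\frac\gamma{a|v|}+\frac N{\sinh|v|}\le\frac{C\Lambda}{|v|}.
\]
Hence, for all $v\ne0$,
\begin{equation}\label{eq:gbound}
|g(v)|\le C\Lambda^{-1/2}G(v/\Lambda),\qquad G(t)=|t|^{-1/2}\min(1,1/|t|).
\end{equation}
In particular, $g$ is integrable. As $g(-v)=\overline{g(v)}$, the function $h_\gamma$ is real and bounded.

\textbf{Step 2: The second moment.}
For real $\omega\ne0$ and any real $\delta$,
\[
\big|Ee^{-i\omega(\delta+Z)^2/2}\big|
=(1+\omega^2)^{-1/4}\exp\Big(-\frac{\delta^2\omega^2}{2(1+\omega^2)}\Big)\le|\omega|^{-1/2}.
\]
Expanding the square in \eqref{eq:hgamma}, applying \eqref{eq:gbound} and rescaling, we get
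\begin{equation}\label{eq:secondmoment}
Eh_\gamma(\delta+Z)^2\le C\Lambda^{1/2}\iint\frac{G(t)G(t')}{|t-t'|^{1/2}}\,dt\,dt'\le C\sqrt{L\log R}.
\end{equation}
The double integral is at most $C\|G\|_{4/3}^2<\infty$ by the Hardy--Littlewood--Sobolev inequality.

\textbf{Step 3: The contour shift.}
Write $F_{h_\gamma}(\delta)=W_\gamma(w)$ with $w=\delta^2/2$. Fubini's theorem and the identity $\int e^{\delta x-\tau x^2/2}dx=\sqrt{2\pi/\tau}\,e^{w/\tau}$ give
\[
W_\gamma(w)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\big(1-p(\tau)\big)e^{w/\tau}\,\frac{d\tau}\tau.
\]
Truncate at $|\im\tau|=Y$ and treat the two terms separately as $Y\to\infty$.

For the term containing $1$, move the path to the circular arc on its right that is centered at the origin. There $e^{w/\tau}\to1$ uniformly, so this term tends to $1/2$.

For the term containing $p$, move each of the two segments $2\le|\im\tau|\le Y$ to the imaginary axis. By \eqref{eq:pbound}, the horizontal sides at height $\pm Y$ contribute $o(1)$. Denote the contribution of the sides at height $\pm2$ by $e(w)$. On those sides $|1/\tau|\le1/2$ and $\re(1/\tau)\le1/4$, so
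\[
|e(w)|+|e'(w)|\le e^{w/4-N/8}\le e^{-R^2/8}\qquad(0\le w\le R^2/2).
\]
On the imaginary axis, substitute $1/\tau=iat$. Then
\[
p(\tau)=\kappa(at)\,e^{-t^2/2+i\gamma t},\qquad
\kappa(s)=e^{-N/\cosh(1/s)}\,\mathbf 1\{|s|\le1/2\}.
\]
Using $d\tau/\tau=-dt/t$ and pairing $t$ with $-t$ yields
\begin{equation}\label{eq:Wgamma}
W_\gamma(w)=\frac12+\frac1\pi\int_0^\infty\kappa(at)e^{-t^2/2}\,\frac{\sin(t(aw+\gamma))}t\,dt+e(w).
\end{equation}

\textbf{Step 4: Comparison with the normal distribution function.}
If $\kappa$ is replaced by $1$ and $e$ by $0$, the right side of \eqref{eq:Wgamma} is $\Phi(aw+\gamma)$. On $[0,R^2/2]$, therefore, both
\begin{equation}\label{eq:errors}
|W_\gamma(w)-\Phi(aw+\gamma)|\qquad\text{and}\qquad|a^{-1}W_\gamma'(w)-\varphi(aw+\gamma)|
\end{equation}
are at most
\[
\int_0^\infty\big(1-\kappa(at)\big)e^{-t^2/2}\max(1,1/t)\,dt+a^{-1}e^{-R^2/8}.
\]
For $t\le10\sqrt L$, put $x=1/(at)\ge10\log R$. Then
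\[
\big(1-\kappa(at)\big)\max(1,1/t)\le2Nxe^{-x}\le4R^2e^{-x/2}\le4R^{-3}.
\]
This range contributes at most $6R^{-3}$. The range $t>10\sqrt L$ contributes at most $e^{-50L}=\lambda^{50}$. Since $R^{-2}\le\lambda\le1/2$, both quantities in \eqref{eq:errors} are at most $\lambda/100$ once $R$ exceeds an absolute constant.

\textbf{Step 5: Exact inequalities.}
Let $W=W_{\gamma_*}-\lambda W_0$ and $\Psi(u)=\Phi(u+\gamma_*)-\lambda\Phi(u)$. For $u\ge0$ we have $\varphi(u+\gamma_*)\le\frac\lambda2\varphi(u)$, so $-\Psi'(u)$ lies between $\frac\lambda2\varphi(u)$ and $\lambda\varphi(u)$. Also $\frac13\min(u,1)\le\Phi(u)-\frac12\le\frac12\min(u,1)$. Thus
\[
\tfrac\lambda6\min(u,1)\le\Psi(0)-\Psi(u)\le\tfrac\lambda2\min(u,1).
\]
Take $u=aw$ with $0\le w\le R^2/2$. By Step 4, $W(0)-W(w)$ differs from $\Psi(0)-\Psi(u)$ by at most $0.03\lambda\min(u,1)$. Here we use the bound on derivatives when $u\le1$ and the bound on values when $u>1$. Together with $\Phi(-\gamma_*)\le\frac12e^{-\gamma_*^2/2}=\lambda/4$, this gives
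\[
0\le W(0)-W(w)\le0.53\lambda\min(aw,1),\qquad
W(0)\ge1-\tfrac\lambda4-\tfrac\lambda2-0.015\lambda\ge0.6.
\]
The kernel
\begin{equation}\label{eq:hfinal}
h=\frac{h_{\gamma_*}-\lambda h_0}{W(0)}
\end{equation}
has $F_h(\delta)=W(\delta^2/2)/W(0)$, which proves the first claim. The second follows from \eqref{eq:secondmoment}.
\end{proof}

\section{A finite-range uncertainty principle}

We use the two-constants theorem in the following form. Let $u$ be subharmonic on the half-disc $\{|w|<\rho,\ \im w>0\}$, with $u\le M$ for some $M\ge0$. Suppose that $\limsup u\le0$ at all but finitely many points of the diameter. Comparison with the harmonic measure of the semicircle gives
\begin{equation}\label{eq:twoconst}
u(w)\le\frac{2M}\pi\arctan\frac{2\rho\im w}{\rho^2-|w|^2}\le\frac{2M\im w}\rho
\qquad(|w|\le\rho/2).
\end{equation}

\subsection{A logarithmic gain in growth}

\begin{lemma}[Growth near the origin]\label{lem:growth}
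Let $S\ge4$. Suppose $f$ is entire, $|f(w)|\le Ae^{|w|+\re w}$ for all $w$, and $|f|\le A$ on $[0,S^2/2]$. Then
\[
|f(w)|\le A\exp\Big(\frac{33\,|\im w|}{\log S}\Big)\qquad(|w|\le S).
\]
\end{lemma}

\begin{proof}
By reflection, it suffices to treat the upper half-plane. Put $u=\log(|f|/A)$ and $\rho=S^2/2$. Then $u\le0$ on $[-\rho,\rho]$, and $u\le2\rho$ for $|w|\le\rho$. By \eqref{eq:twoconst},
\begin{equation}\label{eq:crude}
u(w)\le4\im w\qquad(|w|\le\rho/2).
\end{equation}
Write $w=|w|e^{i\psi}$ and $\ell=2\pi+\log(\rho/(2|w|))$. On the half-disc of radius $\rho/2$, where $\ell\ge2\pi$, define the harmonic function
\[
H(w)=\im\frac{w}{2\pi+\log(\rho/(2w))}=|w|\,\frac{\ell\sin\psi+\psi\cos\psi}{\ell^2+\psi^2}.
\]
It extends continuously to the origin with $H(0)=0$. We check that $u\le28H$ on the boundary of
\[
\Omega=\{w:0<|w|<\rho/2,\ 0<\psi<\pi-\pi^2/\ell\}.
\]

\emph{Case 1: The real segment, including the origin.} Here $u\le0=H$.

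\emph{Case 2: The arc $|w|=\rho/2$.} Here $\ell=2\pi$ and $\psi\le\pi/2$, so $H\ge\frac8{17\pi}\im w\ge\frac17\im w$. Now apply \eqref{eq:crude}.

\emph{Case 3: The curve $\psi=\pi-t$, where $t=\pi^2/\ell\le\pi/2$.} Here $\ell\sin t\ge2\ell t/\pi=2\pi$, so
\[
H\ge\frac{\pi|w|}{\ell^2+\pi^2}\ge\frac{4\pi|w|}{5\ell^2},
\qquad
u\le|w|(1-\cos t)\le\frac{\pi^4|w|}{2\ell^2}.
\]
The ratio of these bounds is $5\pi^3/8<28$.

The maximum principle now gives $u\le28H$ in $\Omega$. Since $\psi\cos\psi\le\sin\psi$ on $[0,\pi]$, it follows that
\[
u(w)\le28\,\frac{\ell+1}{\ell^2}\im w\le\frac{33\im w}\ell\qquad(w\in\Omega).
\]
In the rest of the half-disc, $t=\pi-\psi\le\pi^2/\ell\le\pi/2$, and the growth assumption gives
\[
u(w)\le|w|(1-\cos t)=\tan(t/2)\im w\le\frac{\pi^2\im w}\ell.
\]
Finally, $|w|\le S$ implies $|w|\le\rho/2$ and $\ell\ge2\pi+\log(S/4)\ge\log S$.
\end{proof}

\subsection{Lower bounds for kernels}

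\begin{lemma}[Second moment of a correcting kernel]\label{lem:hardy}
There are absolute $S_0$ and $c>0$ with the following property. Let $S\ge S_0$, let $h$ be real with $V=Eh(Z)^2<\infty$, and put $F=F_h$. Assume that $F(0)\ge1/4$ and $|F|\le3$ on $[-S,S]$.
\begin{enumerate}
\item[(a)] If $|F-1|\le2\lambda$ on $[-S,S]$, where $S^{-2}\le\lambda\le1$, then $V\ge c\sqrt{(1+\log(1/\lambda))\log S}$.
\item[(b)] If $F(5)\le1/8$ and $F(-5)\le1/8$, then $V\ge S^c$.
\item[(c)] If $h\ge0$, then $V\ge cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $h$ by its even part preserves the hypotheses and does not increase $V$. We may thus write $F(z)=W(z^2/2)$, with $W$ entire and real on the real axis.

The Cauchy--Schwarz inequality gives $|F(x+iy)|\le\sqrt{2\pi V}\,e^{x^2}$. For $w=(x+iy)^2/2$ we have $x^2=|w|+\re w$. Lemma~\ref{lem:growth} therefore applies to both $W$ and $(W-1)/2$, with $A=3+\sqrt{2\pi V}$. Plancherel's theorem gives
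\begin{equation}\label{eq:plancherel}
\int_0^\infty\frac{W(-s)^2}{\sqrt s}\,ds=\frac1{\sqrt2}\int_{\mathbb R}|F(iy)|^2dy
=\sqrt2\,\pi\int h(x)^2e^{-x^2}dx\le12V.
\end{equation}

\emph{Part (a).}
Set
\[
f=\frac{W-1}2,\qquad L=\log\frac1\lambda,\qquad\alpha=\frac{33}{\log S},\qquad r=\frac{1+L}{6\alpha}.
\]
We must show that $V\ge c\sqrt r$, so we may assume $V\le\sqrt r$. Since $L\le2\log S$, for large $S$ we then have $r\le S/2$ and $2r(L+\log A)/S\le1$.

In the upper half-plane, let
\[
P(w)=\int_0^\infty\frac{\im w}{\pi|w+s|^2}\,|W(-s)|\,ds.
\]
This is a nonnegative bounded harmonic function, with boundary values $|W|$ on the negative axis. Writing $\psi=\arg w$, consider the subharmonic function
\[
u(w)=\log|f(w)|-\alpha\im w+L(1-\psi/\pi)-P(w).
\]
By Lemma~\ref{lem:growth}, $u\le L+\log A$ on the half-disc of radius $S$. Its boundary values are nonpositive on $(0,S)$, where $|f|\le\lambda$. They are also nonpositive on $(-S,0)$, where $\log|f|\le\log(1+|W|)\le|W|$. By \eqref{eq:twoconst}, $u\le1$ on the semicircle $|w|=r$.

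On this semicircle, use $|w+s|\ge r\sin\psi$ for $s\le2r$ and $|w+s|\ge s/2$ for $s>2r$. These give
\[
\sup_{s>0}\frac{\sqrt s\,\im w}{\pi|w+s|^2}\le\frac1{\sqrt r\sin\psi}.
\]
The Poisson kernel has mass at most one. Cauchy--Schwarz and \eqref{eq:plancherel} therefore yield $P(w)^2\le12V/(\sqrt r\sin\psi)\le12/\sin\psi$. By conjugate symmetry,
\[
\log|f(re^{i\psi})|\le\alpha r+1+\frac4{\sqrt{|\sin\psi|}}-L\Big(1-\frac{|\psi|}\pi\Big)
\qquad(0<|\psi|<\pi).
\]

Now apply the Poisson inequality on the full disc of radius $r$. For $|w|\le r/2$, its kernel lies in $[1/3,3]$ relative to normalized arc length. The function $|\sin\psi|^{-1/2}$ is integrable, and $1-|\psi|/\pi$ is nonnegative with mean $1/2$. Hence
\[
\log|f(w)|\le\alpha r+C-L/6=C+1/6\qquad(|w|\le r/2).
\]
Cauchy's estimate gives $|W'|\le C/r$ for $|w|\le r/4$. As $W(0)\ge1/4$, we get $W(-s)\ge1/8$ for $0\le s\le cr$. Substituting this in \eqref{eq:plancherel} gives $V\ge c\sqrt r$.

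\emph{Part (b).}
Put $\ell=\log A>1$, and suppose $\ell\le\varepsilon\log S$, where $\varepsilon\in(0,1)$ is a small absolute constant. Let $r=\ell\log S$. For large $S$, both $r$ and $\sqrt{2r}$ are at most $S$. Lemma~\ref{lem:growth} gives $|F(z)|\le e^{34\ell}$ for $|z|\le\sqrt{2r}$.

Apply \eqref{eq:twoconst} to $\log(|F|/3)$ on each half of this disc. We obtain
\[
|F(z)|\le3e^{34}\qquad\text{for }|z|\le\frac{\sqrt{2r}}{2\ell}=\sqrt{\frac{\log S}{2\ell}}.
\]
This radius is at least $(2\varepsilon)^{-1/2}$. For small $\varepsilon$, Cauchy's estimate gives $|F(5)-F(0)|\le C\sqrt\varepsilon<1/8$, a contradiction. Thus $A>S^\varepsilon$, and so $V\ge S^\varepsilon$ for large $S$.

\emph{Part (c).}
We have $\int h(x)e^{-x^2/2}\cosh(Sx)\,dx=F(S)\le3$. The range $|x|>4/S$ therefore contributes at most $3/\cosh4<1/8$ to $F(0)$. By Cauchy--Schwarz,
\[
\frac1{64}\le\Big(\int_{|x|\le4/S}h(x)e^{-x^2/2}dx\Big)^2\le\frac8S\sqrt{2\pi}\,V.\qedhere
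\]
\end{proof}

\section{Proofs of the theorems}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorems~\ref{thm:frontier}(a) and \ref{thm:lambda}(a)]
Apply Lemma~\ref{lem:kernel} with $\lambda/(2(K-1))$ in place of $\lambda$. This value is at least $R^{-2}$ when $R\ge2K$. Since $\min(\delta^2/2,1)\le2\delta^2/(1+\delta^2)$, equation \eqref{eq:biasTh} and Lemma~\ref{lem:pairs} give
\[
0\le b_\sel(T_h)\le\frac\lambda{K-1}\sum_{j<k}q_{jk}\le\lambda\Reg\qquad\text{on }\Theta_R.
\]
In particular, \eqref{eq:frontier} holds. By \eqref{eq:pluginmse} and Minkowski's inequality,
\[
\MSE(T_h,\mu)^{1/2}\le\sqrt K+\sqrt2\binom K2\sup_\delta\big(Eh(\delta+Z)^2\big)^{1/2}.
\]
The second bound of Lemma~\ref{lem:kernel} proves Theorem~\ref{thm:lambda}(a). Taking $\lambda=1/2$ proves Theorem~\ref{thm:frontier}(a).
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorems~\ref{thm:frontier}(b), \ref{thm:lambda}(b) and \ref{thm:expensive}]
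Let $S=R/4$ and consider
\[
\mu(\delta)=(\delta/\sqrt2,\,-\delta/\sqrt2,\,-R,\dots,-R),\qquad|\delta|\le S.
\]
These vectors lie in $\Theta_R$, and $\mu(0)=\mu^\circ$. All limits below are as $R\to\infty$ with $K$ fixed.

\textbf{Step 1: The remaining arms are negligible.}
Gaussian tail bounds give $1-\pi_{12}\le Ke^{-R^2/3}$, and $\pi_{jk}\le e^{-R^2/3}$ for $3\le j<k$. For $j\le2<k$ we have $\delta_{jk}\ge R/2$, so $\varphi(\delta_{jk})\le e^{-R^2/8}$. On the other hand, $\varphi(\delta)\ge ce^{-R^2/32}$. Lemma~\ref{lem:pairs} and the bound $b^0_\glo=b^0_\sel-\Reg\le b^0_\sel-q_{12}$ thus give, uniformly in $|\delta|\le S$,
\begin{equation}\label{eq:line}
\frac{b^0_\sel}{\sqrt2\,\varphi(\delta)}=1+o(1/R),\qquad
0\le\frac{b^0_\glo}{\sqrt2\,\varphi(\delta)}\le\frac1{1+\delta^2}+o(1).
\end{equation}
At $\mu^\circ$ we also have $\Reg\le KR\,\Phi(-R/\sqrt2)=o(1)$. Both ratios in \eqref{eq:line} therefore tend to one at $\delta=0$.

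A frontier estimator has $0\le b_\sel\le\Reg\le b^0_\sel$ on $\Theta_R$. For large $R$, we have $\Reg\le b^0_\sel/2$ at $\mu^\circ$. Hence it is a safe selective correction.

\textbf{Step 2: Reduction to a kernel.}
We may assume $\MSE(T,\mu^\circ)<\infty$. Define
\[
h(x)=\frac1{\sqrt2}\,E_{\mu^\circ}\big[X_{\hat k}-T\,\big|\,D_{12}=x\big].
\]
Jensen's inequality and \eqref{eq:pluginmse} give
\begin{equation}\label{eq:Vmse}
V=Eh(Z)^2\le\tfrac12E_{\mu^\circ}(X_{\hat k}-T)^2\le\MSE(T,\mu^\circ)+K.
\end{equation}
The likelihood ratio of the full data under $\mu(\delta)$, relative to $\mu^\circ$, is $e^{\delta D_{12}-\delta^2/2}$. Consequently $E_{\mu(\delta)}[X_{\hat k}-T]=\sqrt2\,\varphi(\delta)F_h(\delta)$. With all biases evaluated at $\mu(\delta)$, this says that
\begin{equation}\label{eq:Fbias}
F_h(\delta)=\frac{b^0_\sel-b_\sel}{\sqrt2\,\varphi(\delta)}=\frac{b^0_\glo-b_\glo}{\sqrt2\,\varphi(\delta)}.
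\end{equation}

\textbf{Step 3: The selective target.}
Suppose $T$ is a safe selective correction with $|b_\sel|\le\lambda b^0_\sel$ on $\Theta_R$, where $1/R\le\lambda\le1$. Theorem~\ref{thm:frontier}(b) is the case $\lambda=1$. In Theorem~\ref{thm:lambda}(b), safety is automatic because $\lambda\le1/2$.

For large $R$, equations \eqref{eq:line} and \eqref{eq:Fbias} give $F_h(0)\ge1/4$ and $|F_h-1|\le2\lambda$ on $[-S,S]$. In particular, $|F_h|\le3$ there. As $\lambda\ge S^{-2}$, Lemma~\ref{lem:hardy}(a) and \eqref{eq:Vmse} yield
\[
\MSE(T,\mu^\circ)\ge c\sqrt{(1+\log(1/\lambda))\log S}-K.
\]
Increasing $R_K$ absorbs the term $K$ and proves both statements. If $T$ is also downward, then $h\ge0$ almost everywhere, and Lemma~\ref{lem:hardy}(c) gives Theorem~\ref{thm:expensive}(b) in the same way.

\textbf{Step 4: The global target.}
If $T$ is a safe global correction, Step 1 and \eqref{eq:Fbias} give
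\[
F_h(0)\ge\tfrac12-o(1),\qquad
0\le F_h(\delta)\le\frac2{1+\delta^2}+o(1)\quad(|\delta|\le S).
\]
For large $R$ we thus have $F_h(0)\ge1/4$, $|F_h|\le3$ on $[-S,S]$, and $F_h(\pm5)\le1/8$. Lemma~\ref{lem:hardy}(b) and \eqref{eq:Vmse} prove Theorem~\ref{thm:expensive}(a), after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
The estimator is a frontier estimator on $\Theta_R$ for every $R$, so Theorem~\ref{thm:frontier}(b) applies for arbitrarily large $R$. When $K=2$, the point $\mu^\circ=(0,0)$ does not depend on $R$.
\end{proof}

\end{document}
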